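# How Many Outliers Can Efficient Procrustes Matching Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sets of $n$ Gaussian vectors in $\mathbb R^d$ are $\rho$-correlated up to an unknown permutation and rotation. An adversary then overwrites $b=\sqrt{nd^{\kappa}}$ of the vectors. We ask how the time needed to match the others depends on $b$.

We give an algorithm that mismatches at most $2b$ points in time $n^4d^{O(1+\kappa^2)}$. It works for every fixed $\rho>0$ when $\mathrm{polylog}(n)\le d\le n^{c}$ and $b\le n^{1-\delta}$. In particular, polynomial time suffices for $\sqrt n\,\exp(O(\sqrt{\log n\log d}))$ corruptions in this range. One guessed pair of points turns the corrupted data into clean Gaussian tensors, which we align by contracting a family of tensor networks.

We also prove that, for $\rho<1$ and $\kappa\to\infty$, graph counts of cost $d^{c\kappa^2}$ cannot even detect the correlation. So the exponent $\kappa^2$, and the resulting threshold for polynomial time, cannot be improved by such statistics.

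## 1 Introduction

Datasets that have to be aligned often contain records with no counterpart, or records that are simply wrong. We study the computational cost of such records in the *Procrustes matching* model
$$
X_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d),\qquad Y_i=\rho\,QX_{\pi(i)}+\sqrt{1-\rho^2}\,Z_i,\qquad i\in[n]. \tag{1}
$$
Here $\pi$ is a uniform permutation, $Q$ is a Haar orthogonal matrix, and the $Z_i$ are independent standard Gaussian vectors. An adversary who sees all these variables replaces at most $b$ rows of $X$ and $Y$ in total. We observe the result $(\widetilde X,\widetilde Y)$ and wish to recover $\pi$ up to $O(b)$ errors.

Without corruption, statistical thresholds were obtained in [WWXY22, EGMM24, NSX26, WH26]. Niu, Schramm and Xu [NSX26] gave a polynomial-time tree-counting algorithm for $d\ge\mathrm{polylog}(n)$ and $\rho^4$ above Otter's constant. Huang, Jiao, Li and Li [HJLL26] reached every fixed $\rho>0$ in a spherical version of the model, using only thresholded inner products. Neither guarantee allows corrupted rows.

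Robustness has been studied for graphs with independent edges. Ameen and Hajek [AH23] give statistical results under node corruption. Li [Li24] efficiently matches Wigner matrices in which a principal minor of order $o(n/\log^{20}n)$ is corrupted.

Point clouds with $d\ll n$ are more fragile. A leaf in a tree count contributes the vector $\sum_iX_i$, whose coordinates have size $\sqrt n$. More generally, $\sqrt n\,\mathrm{poly}(d)$ typical-looking outliers can drown every empirical moment of bounded order. One might therefore expect efficient matching to stop at $b=\sqrt n\,\mathrm{poly}(d)$. We show that it goes further. Define
$$
\kappa=\max\Big\{0,\ \frac{\log(b^2/n)}{\log d}\Big\}.
$$

**Theorem 1.1.** *Fix $\rho\in(0,1]$ and $\delta\in(0,1/5]$. There is $C=C(\rho,\delta)$ such that the following holds for $(\log n)^C\le d\le n^{1/C}$ and $b\le n^{1-\delta}$. Algorithm 1 runs in time $n^4d^{C(1+\kappa^2)}$. For every adversary, with probability $1-o(1)$, its output differs from $\pi$ in at most $2b$ places.*

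Theorem 2.2 gives a lower bound with the same exponent $\kappa^2$. Like the lower bounds in [Li25, NSX26], it concerns a class of statistics for the associated testing problem, so it is evidence of hardness rather than a bound on all algorithms. For $\mathrm{polylog}(n)\le d\le n^{o(1)}$, $b\le n^{1-\delta}$ and fixed $\rho\in(0,1)$, the two results compare as follows.

| Corrupted rows $b$ | Time of Algorithm 1 | Cost needed by graph counts |
|---|---|---|
| $\sqrt n\,e^{O(\sqrt{\log n\log d})}$ | $n^{O(1)}$ | |
| $\sqrt n\,e^{\omega(\sqrt{\log n\log d})}$ | $d^{O(\kappa^2)}$ | $d^{\Omega(\kappa^2)}=n^{\omega(1)}$ |
| $n^\beta$, with $\frac12<\beta<1$ | $n^{O(\log n/\log d)}$ | $n^{\Omega(\log n/\log d)}$ |

We do not match the constants in the exponents, and the algorithm is not analyzed for $d>n^{1/C}$ or $b=n^{1-o(1)}$.

### 1.1 Key Challenges and New Ideas

The outliers can hide all moments of order up to a constant times $\kappa$. A useful graph count must therefore have degrees of order $\kappa$. To overcome the noise, there must also be exponentially many such graphs per edge, which forces separators with about $\kappa$ vertices or $\kappa^2$ edges. Enumerating the vertices, as in guessing $\kappa$ seeds, costs $n^{\Theta(\kappa)}$. This is superpolynomial as soon as $\kappa\to\infty$. Enumerating coordinate labels on the edges costs only $d^{\Theta(\kappa^2)}$, but produces a high-degree polynomial that an adaptive adversary could attack.

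We remove the adversary before evaluating that polynomial. We take a Hermite moment tensor of high order and contract most of its legs with a single data point, the *seed*. For most seeds, the corruption changes the result by $o(1)$ in Euclidean norm. Adding Gaussian noise then hides this change in total variation. It remains to align two Gaussian tensors whose correlation is exponentially small in their order. We do so with networks indexed by the lifts of one graph. A further imaginary noise term cancels all self-contractions, so no color coding is needed.

Several ingredients come from earlier work:

- Beating noise with a large family of graphs goes back to [BCL+19], and guessing seeds is central to [DL25, HJLL26].
- Our seeded tensors are high-order relatives of the cubic ones in [HJLL26].
- Tensor networks as orthogonal invariants are developed in [KMW24], and random lifts in [AL02].
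- Our union bound over corruptions is a description-length argument, as in [DFH+15].
- The final sign-agreement step is from [NSX26].

### 1.2 Notation and Organization

Tensor norms are Euclidean, $\|\cdot\|_{\rm op}$ is the operator norm, and $(n)_m=n(n-1)\cdots(n-m+1)$. The tensor $T[u^k]$ is $T$ with $k$ legs contracted against $u$. Constants may depend on $\rho$ and $\delta$, and $n$ is large. Running times count real arithmetic operations, with Gaussian sampling and singular value decomposition available.

We use Wick's formula and Gaussian hypercontractivity, $\|f\|_p\le(p-1)^{\deg(f)/2}\|f\|_2$ for $p\ge2$ [Jan97]. We also use standard net and concentration bounds [Ver18].

Section 2 states the algorithm and the lower bound. Section 3 deduces Theorem 1.1 from five propositions, which are proved in Sections 4–7. Section 8 proves the lower bound.

## 2 Main Results

Set $\Lambda=\lceil50/\delta\rceil$, and fix an integer $q$ with
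$$
16\sqrt2\,(2/\rho^2)^{2\Lambda}(e/q)^{1/4}\le e^{-1}. \tag{2}
$$
Fix $D_0\ge100$ such that every $D\ge D_0$ satisfies $D\ge\Lambda^2(q+1)^8$ and $D\ge110\,q\log D$. Let $D$ be the least even integer that is at least $D_0+\delta\kappa/4$, and put
$$
J=\Lambda D,\qquad k=J-D-1,\qquad \ell=D+\Big\lceil \frac{10\log d}{D}\Big\rceil,\qquad m=q\ell .
$$
Since $d^\kappa\le n$ and $\kappa\le4D/\delta$, taking $C$ large in Theorem 1.1 gives
$$
J\ge8(\kappa+D+5),\qquad d^{D+5}\le n^{\delta/2},\qquad J=o(\log n),\qquad m=O(\log n). \tag{3}
$$
It also makes $d$ larger than each fixed power of $\log n$ that arises below.

### 2.1 Seeded Hermite Tensors

The Hermite tensor of order $J$ is $H_J(x)=\mathbb E_g(x+\mathrm ig)^{\otimes J}$, where $g\sim\mathcal N(0,I_d)$. For a unit vector $u$, define the real symmetric tensor of order $D+1$
$$
F_u(x)=H_J(x)[u^k]/\sqrt{k!}\,.
$$
For standard Gaussian $x$ it has mean zero, and we write $\Sigma_u$ for its covariance.

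A family of vectors is *incoherent* if $|\|x\|^2-d|\le d^{3/4}$ for every member, and $|\langle x,x'\rangle|\le d^{3/4}$ for every two different members.

### 2.2 Lifted Networks

The *base graph* has vertex set $\mathbb Z_\ell$ and joins distinct vertices at cyclic distance at most $D/2$. A *lift* $G$ has vertex set $V=\mathbb Z_\ell\times[q]$. For each base edge $xy$, it contains a perfect matching between $\{x\}\times[q]$ and $\{y\}\times[q]$. Thus $G$ is simple and $D$-regular, with $m$ vertices and $E=mD/2$ edges. Its root is $(0,1)$.

Given a symmetric tensor $A$ of order $D+1$, place a copy of $A$ at every vertex of $G$ and contract one pair of legs along each edge. At every vertex except the root, contract the spare leg with $u$. All contractions are bilinear. The result is a vector $\Gamma_G(A,u)\in\mathbb C^d$.

### 2.3 Matching Algorithm

**Algorithm 1.** The input is $\widetilde X,\widetilde Y,\rho,\delta,b$.

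1. *Filter.* In each dataset, discard the rows that violate the norm condition for incoherence. Then, while two remaining rows violate the inner product condition, discard both.

2. *Form candidates.* For each pair of surviving rows $\widetilde X_a,\widetilde Y_{a'}$, let $u,v$ be their unit directions. Summing over surviving rows, compute
$$
A=\frac1{\sqrt{n-1}}\sum_{i\ne a}F_u(\widetilde X_i),\qquad B=\frac1{\sqrt{n-1}}\sum_{j\ne a'}F_v(\widetilde Y_j).
$$
Draw independent $N_1,N_2\sim\mathcal N(0,\Sigma_u)$ and $N_1',N_2'\sim\mathcal N(0,\Sigma_v)$, and set
$$
\widehat A=A+N_1+\mathrm i\sqrt2N_2,\qquad \widehat B=B+N_1'+\mathrm i\sqrt2N_2'. \tag{4}
$$
Averaging over all lifts, compute
$$
M=\mathbb E_G\big[\Gamma_G(\widehat B,v)\,\Gamma_G(\widehat A,u)^\top\big].
$$
Record an orthogonal polar factor $W$ of $\operatorname{Re}M$.

3. *Select.* For each recorded $W$, greedily find a maximal matching in the bipartite graph $\{(i,j):\widetilde Y_j^\top W\widetilde X_i>\rho d/4\}$. Let $\mathcal M$ be the largest one.

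4. *Clean up.* Compute
$$
\Psi_{ij}=\frac1n\sum_{(a,a')\in\mathcal M}\operatorname{sgn}\langle\widetilde X_i,\widetilde X_a\rangle\operatorname{sgn}\langle\widetilde Y_j,\widetilde Y_{a'}\rangle .
$$
Find a maximum matching in $\{(i,j):\Psi_{ij}>\rho^2/4\}$. Set $\widehat\pi(j)=i$ on its edges and extend $\widehat\pi$ to a permutation.

Steps 3 and 4 use all $n$ rows.

### 2.4 Computational Lower Bound

**Definition 2.1 (Graph counts and their cost).** Let $G$ be a nonempty multigraph without isolated vertices, with loops allowed. Its *count* is
$$
\Phi_G(X)=\sum_{\iota:V(G)\hookrightarrow[n]}\ :\!\prod_{xy\in E(G)}\langle X_{\iota(x)},X_{\iota(y)}\rangle\!:\ .
$$
The colons denote Wick ordering, which replaces each power $X_{ia}^t$ in each monomial by the monic Hermite polynomial $\mathrm{He}_t(X_{ia})$.

As in [NSX26], subdivide every edge, and call the old vertices *$n$-nodes* and the new ones *$d$-nodes*. In a tree decomposition of the subdivided graph, a bag with $s$ $n$-nodes and $t$ $d$-nodes has size $n^sd^t$. The *cost* of $G$ is the minimum, over tree decompositions, of the largest bag size.

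The cost is the table size in dynamic programming. It allows enumeration of data points, as in tree counting, contraction of moment tensors as in [MS08], and any mixture of the two.

Let $\nu$ be a random distribution on $\mathbb R^d$, independent of the data. Form $\widetilde Y$ by replacing each row of $Y$, independently with probability $b/(2n)$, by a sample from $\nu$. When $b\to\infty$, this changes at most $b$ rows with high probability. We observe $(X,\widetilde Y)$. Under $\mathbb H_1$ the clean data follow (1), and under $\mathbb H_0$ they follow (1) with correlation zero.

**Theorem 2.2.** *Fix $\rho\in(0,1)$, and suppose that $b\le n$, $d\to\infty$ and $\kappa\to\infty$. There are $c=c(\rho)>0$ and a random $\nu$, with density in $[1/2,3/2]$ relative to $\mathcal N(0,I_d)$, for which the following holds. Let $f=\sum_a\Phi_a(X)\psi_a(\widetilde Y)$ be a finite sum with arbitrary square-integrable $\psi_a$. Assume that either*

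1. *each $\Phi_a$ is a constant or a count $\Phi_G$ with at most $d^{c\kappa}$ vertices and cost at most $d^{c\kappa^2}$; or*
2. *each $\Phi_a$ is a polynomial of degree at most $c\kappa^2$.*

*Then $|\mathbb E_1f-\mathbb E_0f|\le e^{-c\kappa}\sqrt{\operatorname{Var}_0f}$.*

In the range of Theorem 1.1, matching any constant fraction of the points would solve this testing problem (Remark 7.2).

## 3 Statistical Guarantees

The algorithm is equivariant under rotations, and the analysis permits any tie-breaking. In Sections 3–7 we therefore take $\pi=\mathrm{id}$ and $Q=I$. Write $u_a=X_a/\|X_a\|$ and $v_a=Y_a/\|Y_a\|$.

The first proposition says that no corruption can affect most seeds.

**Proposition 3.1.** *With probability $1-o(1)$, for every incoherent family $\mathcal A$ of at most $2b$ vectors, all but $n/10$ indices $a$ satisfy*
$$
\Big\|\sum_{x\in\mathcal A}F_{u_a}(x)\Big\|\le\frac{2\sqrt n}d .
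$$
*The same holds with $v_a$ in place of $u_a$.*

For fixed unit vectors $u,v$, the *Gaussian model* takes $(A,B)$ to be centered Gaussian with the covariance of $(F_u(X_1),F_v(Y_1))$.

**Proposition 3.2.** *Fix $u,v$ and an event determined by $(\widehat A,\widehat B)$. Let $f(A,B)$ be its probability over the noise in (4). Then $f$ is $1$-Lipschitz. Moreover, suppose $(A,B)$ is the sum of $n-1$ independent copies of $(F_u(X_1),F_v(Y_1))/\sqrt{n-1}$. Then $\mathbb Ef(A,B)$ is within $n^{-1/6}$ of its value in the Gaussian model.*

The next two propositions concern the Gaussian model with $\theta=\langle u,v\rangle\ge\rho/2$. Put
$$
r=\rho^J\theta^{k+1},\qquad \lambda_0=d^E(r\,k!)^m .
$$

**Proposition 3.3.** *We have $\mathbb EM=\lambda I+P$, where $\lambda\ge\lambda_0$ and $P$ is real of rank at most two.*

**Proposition 3.4.** *We have $\mathbb E\|M-\mathbb EM\|^2\le4\lambda_0^2/d^2$.*

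Finally, one good candidate suffices.

**Proposition 3.5.** *With probability $1-o(1)$, the following holds for every corruption. If some recorded $W$ has $\operatorname{Tr}W\ge d/2$, then Steps 3 and 4 make at most $2b$ errors.*

**Proof of Theorem 1.1.**

*The Gaussian model.* By Propositions 3.3 and 3.4, with probability $1-O(d^{-2})$,
$$
\operatorname{Re}M=\lambda(I+\Delta)+P,\qquad\|\Delta\|_{\rm op}\le0.1 .
$$
Write $\operatorname{Re}M=\lambda WS$ with $S\succeq0$. By interlacing of singular values, all but four eigenvalues of $S$ lie in $[0.9,1.1]$. Intersect the span of the corresponding eigenvectors with $\ker P$. This subspace has codimension at most six, and on it
$$
\|Wx-x\|\le\|W(x-Sx)\|+\|WSx-x\|\le0.2\|x\| .
$$
Hence $\operatorname{Tr}W\ge0.8(d-6)-6\ge d/2$.

*Clean data.* Let $(A_a^\circ,B_a^\circ)$ be the tensors of Step 2, computed from the clean, unfiltered data with seed pair $(a,a)$. Let $p_a$ be the probability, over the noise (4), that they produce $\operatorname{Tr}W<d/2$.

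The seed pair is independent of the other rows, and $\langle u_a,v_a\rangle\ge\rho/2$ with probability $1-o(1)$. Proposition 3.2 therefore gives $\mathbb Ep_a=o(1)$. By Markov's inequality, with probability $1-o(1)$, at least $0.9n$ indices have $p_a\le\sqrt{\mathbb Ep_1}=o(1)$.

*Corrupted data.* Both clean datasets are incoherent with probability $1-o(1)$. Every pair discarded in Step 1 then contains a corrupted row. So each filtered dataset arises from the clean one by removing an incoherent family of size at most $2b$ and adding one of size at most $b$.

Apply Proposition 3.1 to these four families. Since $0.4n+0.1n+4b<n$, some index $a$ has all the following properties:

- its two rows are uncorrupted and survive the filter;
- $p_a=o(1)$;
- the seed pair $(a,a)$ gives $\|(A,B)-(A_a^\circ,B_a^\circ)\|=O(1/d)$.

The noise (4) is drawn after the corruption. By the Lipschitz bound in Proposition 3.2, this seed pair gives $\operatorname{Tr}W\ge d/2$ with conditional probability $1-o(1)$. Proposition 3.5 now gives the error bound.

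*Running time.* The matchings of a uniform lift are independent across base edges. Hence $M$ is a single tensor network on the base graph. Each base vertex carries $q$ copies each of $\widehat A$ and $\widehat B$. Each base edge carries the operator $\frac1{q!}\sum_{\sigma\in\mathfrak S_q}\sigma\otimes\sigma$ on $(\mathbb C^d)^{\otimes q}\otimes(\mathbb C^d)^{\otimes q}$.

Contract the base vertices in the order $0,1,\dots,\ell-1$. At most $D^2$ base edges leave an initial segment, so this takes $\ell\,d^{O(qD^2)}$ operations. Forming $\widehat A$ and $\widehat B$ takes $nd^{O(J)}$ operations, and Step 3 takes $O(n^2d^2)$ per candidate. There are at most $n^2$ candidates, and Step 4 takes $O(n^3d)$ operations. Since $D=O(1+\kappa)$, the claim follows. ∎

## 4 Removing the Adversary

**Proof of Proposition 3.1.** First fix $\mathcal A$, and let $u$ be uniform on the sphere. For members $x,x'$, put $z=x+\mathrm ig$ and $z'=x'+\mathrm ig'$ with $g,g'$ independent. With the bilinear dot product,
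$$
\langle F_u(x),F_u(x')\rangle=\frac1{k!}\,\mathbb E_{g,g'}\big[(u\cdot z)^k(u\cdot z')^k(z\cdot z')^{D+1}\big].
$$
The spherical average of $(u\cdot z)^k(u\cdot z')^k$ is a sum over $(2k-1)!!\le2^kk!$ pairings, divided by $d(d+2)\cdots(d+2k-2)\ge d^k$. Each pairing contributes a product of $k$ factors from $\{z\cdot z,\ z'\cdot z',\ z\cdot z'\}$.

These three factors have means $\|x\|^2-d$, $\|x'\|^2-d$ and $\langle x,x'\rangle$. They are quadratic in $(g,g')$ with variance $O(d)$. By hypercontractivity, each deviates from its mean by $O(J\sqrt d)\le d^{3/4}$ in $L^J$. Hölder's inequality, applied to all $k+D+1=J$ factors, yields
$$
|\mathbb E_u\langle F_u(x),F_u(x')\rangle|\le
\begin{cases}4^Jd^{D+1-J/4}&\text{for different members},\\ 4^Jd^{D+1}&\text{for the same member}.\end{cases}
$$
By (3),
$$
\frac1n\,\mathbb E_u\Big\|\sum_{x\in\mathcal A}F_u(x)\Big\|^2\le4^Jd^{D+1}\big(2n^{-\delta}+4d^{\kappa-J/4}\big)\le d^{-4}.
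$$
The norm therefore exceeds $\sqrt n/d$ with probability at most $d^{-2}$. The $u_a$ are independent and uniform. So the probability that this happens for $n/10$ indices is at most $2^nd^{-n/5}\le e^{-n}$.

We now make the bound uniform in $\mathcal A$. On the ball of radius $\sqrt{2d}$, each $F_u$ has Lipschitz constant at most
$$
J\,\mathbb E(\sqrt{2d}+\|g\|)^{J-1}\le d^J=n^{O(1)}.
$$
Partition this ball into $e^{O(d\log n)}$ cells of diameter at most $d^{-J}/n$. For each sequence of at most $2b$ cells occupied by some incoherent family, fix one such family as its representative.

There are $e^{O(bd\log n)}=e^{o(n)}$ representatives, so a union bound covers them all. Passing from a family to its representative changes the sum by at most $2b/n\le\sqrt n/d$. The argument for $v_a$ is identical. ∎

We will use the standard covariance formula for Hermite tensors [Jan97, Chapter 3]:
$$
\mathbb E\,H_J(X_1)\otimes H_J(Y_1)=\rho^J\,\mathsf S,\qquad
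\mathsf S_{\mathbf a,\mathbf a'}=\sum_{\sigma\in\mathfrak S_J}\prod_{t=1}^J\mathbf 1\{a_t=a'_{\sigma(t)}\}. \tag{5}
$$
Taking $\rho=1$ gives the covariance of $H_J(X_1)$.

**Proof of Proposition 3.2.** For a symmetric tensor $S$ of order $D+1$, formula (5) gives
$$
\langle S,\Sigma_uS\rangle=\frac1{k!}\sum_{\sigma\in\mathfrak S_J}\big\langle S\otimes u^{\otimes k},\ \sigma(S\otimes u^{\otimes k})\big\rangle .
$$
Each summand equals $\|S[u^t]\|^2$ for some $t$, and at least $k!$ of them have $t=0$. Thus $\Sigma_u,\Sigma_v\succeq I$ on symmetric tensors.

It follows that $f$ is the convolution of a $[0,1]$-valued function with a standard Gaussian. Its derivative of order $t$ in a unit direction is therefore at most $\mathbb E|\mathrm{He}_t(g_1)|\le\sqrt{t!}$ in absolute value. The case $t=1$ proves the Lipschitz claim.

Each entry of $F_u(X_1)$ has variance at most $J!/k!\le d^{D+1}$. Hypercontractivity, Minkowski's inequality and (3) give
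$$
\mathbb E\|F_u(X_1)\|^3\le\big(3^Jd^{2(D+1)}\big)^{3/2}\le n^{0.3+o(1)}.
$$
The same bound holds for $F_v(Y_1)$ and for the Gaussian counterparts. Replace the $n-1$ summands by Gaussians one at a time, and expand $f$ to second order. The first two moments agree, so the total error is at most $n^{-1/2}n^{0.3+o(1)}\le n^{-1/6}$. ∎

## 5 Joint Moments and Mean Calculation

In the Gaussian model we can write $\widehat A=T[u^k]/\sqrt{k!}$ and $\widehat B=T'[v^k]/\sqrt{k!}$. By (4) and (5), the complex Gaussian tensors $T,T'$ of order $J$ satisfy
$$
\begin{aligned}
\mathbb E\,T\otimes T&=\mathbb E\,T'\otimes T'=0,\\
\mathbb E\,T\otimes\overline T&=\mathbb E\,T'\otimes\overline{T'}=4\mathsf S,\\
\mathbb E\,T\otimes T'&=\mathbb E\,T\otimes\overline{T'}=\rho^J\mathsf S .
\end{aligned}\tag{6}
$$
Multiplying $M$ by a positive scalar does not change $W$. We normalize $M$, here and in Propositions 3.3 and 3.4, by omitting the factors $1/\sqrt{k!}$. Each vertex then has $D$ legs on edges and $k+1$ other legs. All of the latter are *capped* by the seed, except for the open leg at the root.

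Wick's formula expands the expectation of a product of networks into *diagrams*. A diagram consists of a perfect matching $\phi$ of all the vertices, together with a bijection between the $J$ legs of each matched pair. By (6), only diagrams with no pair inside a single network contribute.

The edges and leg bijections link up into *strands*. A closed strand contributes a factor $d$. A strand between two caps contributes their inner product. Each matched pair also contributes $4$ or $\rho^J$, according to (6).

**Proof of Proposition 3.3.** Fix $G$ and expand $\mathbb E\,\Gamma_G(\widehat B,v)\Gamma_G(\widehat A,u)^\top$. If a strand joins the two open legs, the diagram is a multiple of $I$. Otherwise it is a multiple of $ww'^\top$ with $w,w'\in\{u,v\}$. The diagrams of the second kind sum to a matrix with range in $\operatorname{span}(u,v)$.

All coefficients are nonnegative because $\theta>0$. To bound $\lambda$ from below, keep only the diagrams that match every vertex, every edge leg and the open leg to its own copy. The caps can be matched in at least $(k!)^m$ ways. Each such diagram has coefficient $\rho^{Jm}d^E\theta^{(k+1)m-1}\ge d^Er^m$. Averaging over $G$ completes the proof. ∎

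## 6 Variance Calculation

We prove Proposition 3.4 by bounding the variance of one entry of $M$. The open legs are now capped by coordinate vectors.

Let $G,H$ be independent uniform lifts. The second moment involves four networks $G^X,G^Y,H^X,H^Y$, carrying $T,T',\overline T,\overline{T'}$ respectively. Subtracting the squared mean leaves exactly the diagrams in which $\phi$ pairs some vertex of a $G$-network with a vertex of an $H$-network.

Call an edge *tight* if it lies on a closed strand with two edges, and *loose* otherwise. If $xy$ is tight, then $\phi(x)\phi(y)$ is an edge of one of the networks. Let $t$ be the number of loose edges among all $4E$ edges.

In each of $G^X$ and $G^Y$, consider the set of vertices that $\phi$ sends to an $H$-network. Let $S$ be the larger of these two sets, and put $s=|S|\ge1$.

### 6.1 The Value of a Diagram

**Lemma 6.1.** *A diagram has absolute value at most $d^{2E-t/6}\,r^{2m}(4/r)^{2s}\,\theta^{-4-2t}$. For given $G,H,\phi,t$, there are at most $(4EJ^2)^t(J\,k!)^{2m}$ diagrams.*

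*Proof.* A closed strand with one edge would require a pair inside one network. So there are at most $(4E-t)/2+t/3=2E-t/6$ closed strands.

Let $p\le s$ be the number of pairs between $G^X$ and $H^X$. There are also $p$ pairs between $G^Y$ and $H^Y$, and the other $2m-2p$ pairs join an $X$-network to a $Y$-network. The covariance factors multiply to $4^{2p}\rho^{J(2m-2p)}$.

At these mixed pairs there are at least $(k+1)(2m-2p)-2$ caps equal to $u$. At most $2t$ of them are matched to edge legs, and at most two to coordinate caps. Each of the others is matched to a cap $v$ and contributes $\theta$. Every other strand between caps contributes at most one in absolute value. This proves the first bound.

For the second, choose the loose edges in at most $(4E)^t$ ways. Since lifts are simple, $\phi$ determines the partners of all legs on tight edges. Each of the $2t$ legs on loose edges has at most $J$ possible partners. The remaining legs are caps, and can be matched in at most $(k+1)!\le J\,k!$ ways at each of the $2m$ pairs. ∎

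### 6.2 Counting Vertex Pairings

Say that $(\phi,t)$ *occurs* for $(G,H)$ if some diagram has pairing $\phi$ and exactly $t$ loose edges.

**Lemma 6.2.**

1. *For given $t$, at most $(qD+1)^{8m}(4m)^{4q+t}$ pairings $\phi$ occur for some $(G,H)$.*
2. *For given $\phi,t,G$, the probability over $H$ that $(\phi,t)$ occurs is at most $2^{Ds/2}(e/q)^{Ds/4-t/2}$.*
3. *If $(\phi,t)$ occurs, then $s\ge\ell$ or $t\ge D-1$.*

*Proof.* (1) A lift of a connected graph has at most $q$ components. The tight edges therefore form a graph on $4m$ vertices with at most $4q+t$ components. Choose a rooted spanning tree of each.

A vertex has only $qD$ possible neighbors over all lifts, so there are at most $(qD+1)^{4m}$ such forests. There are at most $4m$ choices for the image of each root. The image of any other vertex is adjacent to the image of its parent, which leaves at most $qD$ choices.

(2) Work in the network containing $S$. An edge with exactly one end in $S$ is loose, because its ends go to different networks. At least $Ds/2$ edges touch $S$, so at least $Ds/2-t$ edges inside $S$ are tight.

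Their images are edges of $H^X$ or $H^Y$, and each edge of $H$ arises at most twice. Hence $H$ contains at least $Ds/4-t/2$ pairs from a list of at most $Ds/2$ pairs determined by $(G,\phi)$.

A uniform perfect matching contains $h$ prescribed edges with probability at most $1/(q)_h\le(e/q)^h$. By independence, the bound $(e/q)^h$ also holds for $H$. A union bound over sublists proves the claim.

(3) If $s<\ell$, the projection of $S$ to $\mathbb Z_\ell$ contains some $x$ but not $x+1$. The edge $\{x,x+1\}$ and the paths through $D-2$ common neighbors give $D-1$ edge-disjoint paths from $x$ to $x+1$. Thus at least $D-1$ base edges leave the projection. Each lifts to an edge leaving $S$, and that edge is loose. ∎

### 6.3 Proof of Proposition 3.4

Since $r\ge(\rho^2/2)^{\Lambda D}$, condition (2) gives
$$
(4/r)^2\,2^{D/2}(e/q)^{D/4}\le e^{-D}.
$$
Combine Lemmas 6.1 and 6.2 and divide by $\lambda_0^2$. Each entry $M_{ab}$ satisfies
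$$
\frac{\operatorname{Var}M_{ab}}{\lambda_0^2}\le\theta^{-4}(4m)^{4q}\big(J^2(qD+1)^8\big)^m\Big(e^{-D\ell}\sum_{t\ge0}\zeta^t+\sum_{t\ge D-1}\zeta^t\Big),
$$
where $\zeta=16\,mEJ^2\sqrt q\,\theta^{-2}d^{-1/6}$.

Because $d\ge(\log n)^C$, we have $\zeta\le d^{-1/7}$ and $\theta^{-4}(4m)^{4q}\le d$. The choice of $D_0$ gives $J^2(qD+1)^8\le D^{11}$. Therefore
$$
\frac{\operatorname{Var}M_{ab}}{\lambda_0^2}\le2d\,D^{11q\ell}\big(e^{-D\ell}+d^{-(D-1)/7}\big).
$$
For the first term, $11q\log D\le D/2$ gives $D^{11q\ell}e^{-D\ell}\le e^{-D\ell/2}\le d^{-5}$. For the second, we use $D^{308q}\le d$ and $D\ge110\,q\log D$ to obtain
$$
D^{11q\ell}\le D^{22qD}\,d^{110q(\log D)/D}\le d^{D/14+1}.
$$
Since $D\ge100$, it follows that $D^{11q\ell}d^{-(D-1)/7}\le d^{-5}$. Each entry thus has variance at most $4\lambda_0^2d^{-4}$. Summing over the $d^2$ entries proves the proposition. ∎

## 7 From a Rotation to the Matching

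The candidates depend on the data, so we need an estimate that is uniform over rotations.

**Lemma 7.1.** *Fix $\rho\in[0,1]$ and $\eta\in(0,1)$, and let $d\ge\log^3n$. With probability $1-o(1)$, the following holds for every orthogonal $W$ and every matching between the rows of $X$ and $Y$. All but $O_\eta(d)$ of its pairs $(i,j)$ satisfy*
$$
\big|Y_j^\top WX_i-\rho\operatorname{Tr}(W)\mathbf 1\{i=j\}\big|\le\eta d .
$$

*Proof.* With high probability all rows have squared norm at most $2d$. It then suffices to prove the bound $\eta d/2$ on an $(\eta/6)$-net in operator norm, which has size $e^{O_\eta(d^2)}$.

For fixed $W$ and $(i,j)$, the Hanson–Wright inequality bounds the failure probability by $2e^{-c\eta^2d}$. A pair in a matching shares an index with at most two other pairs. So among any $3t$ pairs there are $t$ with disjoint index sets, and their failure events are independent. The union bound
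$$
e^{O_\eta(d^2)}\,n^{2t}\,(2e^{-c\eta^2d})^t
$$
is $o(1)$ when $t$ is a large enough multiple of $d$. ∎

**Proof of Proposition 3.5.** Take $\eta=\rho/8$. Every matching in Step 3 has at most $b+O(d)=o(n)$ pairs that are false or involve a corrupted row.

If $\operatorname{Tr}W\ge d/2$, its graph contains all but $b+O(d)$ true pairs. Each false pair in a maximal matching blocks at most two of them, so that matching has size $n-o(n)$. Consequently $\mathcal M$ contains $n-o(n)$ uncorrupted true pairs.

For uncorrupted rows $X_i$ and $Y_j$, we now have, uniformly,
$$
\begin{aligned}
\Psi_{ij}&=\frac1n\sum_{a\ne i,j}\operatorname{sgn}\langle X_i,X_a\rangle\operatorname{sgn}\langle Y_j,Y_a\rangle+o(1)\\
&=\frac2\pi\arcsin\frac{\rho\langle X_i,Y_j\rangle}{\|X_i\|\|Y_j\|}+o(1)
=\frac2\pi\arcsin(\rho^2)\,\mathbf 1\{i=j\}+o(1).
\end{aligned}
$$
The last two equalities hold on a high-probability event of the clean data, by Sheppard's formula, Hoeffding's inequality and concentration of inner products.

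So on uncorrupted rows, the graph in Step 4 is exactly the true matching. A maximum matching has at least $n-b$ edges, and at most $b$ of them touch a corrupted row. At least $n-2b$ are therefore correct. ∎

**Remark 7.2 (Matching implies testing).** In the setting of Theorem 2.2, let $d\ge\log^3n$ and $b+d=o(n)$. Suppose that, under $\mathbb H_1$, an estimator $\widehat\pi$ is correct on a fixed fraction $\alpha>0$ of the rows with high probability. Compute the nuclear norm
$$
\max_{W\in O(d)}\sum_j\widetilde Y_j^\top WX_{\widehat\pi(j)}.
$$
With high probability all rows, including the outliers, have squared norm at most $2d$. By Lemma 7.1, the statistic is at most $(\eta+o(1))nd$ under $\mathbb H_0$ and at least $(\alpha\rho-\eta-o(1))nd$ under $\mathbb H_1$. Taking $\eta=\alpha\rho/3$ gives a test with vanishing error.

## 8 Limits of Graph Counts

We first construct outliers that suppress every vertex of low degree, and then count the graphs of small cost. Using outliers to hide low-order moments is familiar from [DKS17]. Our use of the hidden variables to bound a correlation is in the spirit of [SW25] and of the van Trees inequality. Notation in this section is independent of the algorithm's parameters.

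### 8.1 The Outlier Distribution

Put $\epsilon=b/(2n)$, $L=\lfloor\kappa/28\rfloor$ and $R=d^{2L}$. Then $R^7\le b/\sqrt n\le\sqrt n$.

Let $\gamma=\mathcal N(0,I_d)$, with orthonormal Hermite basis $(h_\alpha)$, and let $\mathcal I=\{\alpha:1\le|\alpha|\le L\}$. For $d\ge10$ we have $9^L|\mathcal I|\le R$.

For $\alpha\in\mathcal I$, let $g_\alpha$ be $h_\alpha\mathbf 1\{|h_\alpha|\le2R^2\}$ minus its mean. Then $|g_\alpha|\le4R^2$. Since $\mathbb Eh_\alpha^4\le9^L$,
$$
\sum_{\alpha\in\mathcal I}\|h_\alpha-g_\alpha\|_2^2\le\eta^2,\qquad\text{where }\eta=\tfrac12R^{-3/2}. \tag{7}
$$
Draw independent $(\xi_\alpha)_{\alpha\in\mathcal I}$ with density $\omega(t)=c_R(1-t^2)^{2R}$ on $[-1,1]$, and set
$$
\nu=\Big(1+\frac1{8R^3}\sum_{\alpha\in\mathcal I}\xi_\alpha g_\alpha\Big)\gamma .
$$
Its relative density lies in $[1/2,3/2]$. Given $\xi$, the rows of $\widetilde Y$ are independent with relative density
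$$
p_\xi=1+\tau\sum_\alpha\xi_\alpha g_\alpha\ge1-\epsilon,\qquad \tau=\frac{\epsilon}{8R^3}\ge\frac{R^4}{16\sqrt n}.
$$
Leibniz's rule gives $|\omega^{(a)}(t)|\le c_R(4R)^a(1-t^2)^{2R-a}$, and $c_R\le R+1/2$. Therefore
$$
\int(\omega^{(a)})^2/\omega\le(4R)^{3a},\qquad 0\le a\le R. \tag{8}
$$

**Lemma 8.1.** *Let $m\le R$. Let $\varphi(y_1,\dots,y_m)$ be a polynomial whose Hermite degrees lie in $[1,L]$ in each of the first $l$ variables and exceed $L$ in each of the others. Put $\Phi(Y)=\sum\varphi(Y_{i_1},\dots,Y_{i_m})$, summed over distinct indices. Then*
$$
\big\|\mathbb E[\Phi(Y)\mid\widetilde Y]\big\|_2\le R^{-l}\|\Phi\|_2 .
$$

*Proof.* We may symmetrize $\varphi$ within its two blocks of variables. Then
$$
\|\Phi\|_2^2=(n)_m\,l!\,(m-l)!\,\|\varphi\|_2^2 .
$$
It suffices to bound $\mathbb E\,\Phi(Y)\psi(\widetilde Y)$ for bounded symmetric $\psi$ with $\mathbb E\psi(\widetilde Y)^2=1$. Since $\varphi$ is centered in each variable, a term vanishes if any of its $m$ rows is replaced. Hence
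$$
\mathbb E\,\Phi(Y)\psi(\widetilde Y)=(1-\epsilon)^m(n)_m\,\mathbb E_\xi\int\varphi(y_1,\dots,y_m)\,\psi(y)\prod_{i>m}p_\xi(y_i)\,d\gamma^n .
$$

In the first $l$ variables, substitute $h_\alpha=g_\alpha+(h_\alpha-g_\alpha)$. By symmetry, the right side becomes $\sum_{s=0}^l\binom lsT_s$, where $T_s$ is the same expression with $\varphi$ replaced by
$$
\sum_{\boldsymbol\alpha\in\mathcal I^s}g_{\alpha_1}\otimes\dots\otimes g_{\alpha_s}\otimes\varphi_{\boldsymbol\alpha}.
$$
Each $\varphi_{\boldsymbol\alpha}$ is centered in each of its $m-s$ variables. By (7), $\sum_{\boldsymbol\alpha}\|\varphi_{\boldsymbol\alpha}\|_2^2\le\eta^{2(l-s)}\|\varphi\|_2^2$.

The factors $g_\alpha$ can be produced by differentiating in $\xi$. Define
$$
f_{\boldsymbol\alpha}(\xi)=\int\varphi_{\boldsymbol\alpha}(y_1,\dots,y_{m-s})\,\psi(y)\prod_{i>m-s}p_\xi(y_i)\,d\gamma^n .
$$
Since $p_\xi$ is affine in $\xi$, the derivative $\partial_{\boldsymbol\alpha}=\partial_{\alpha_1}\cdots\partial_{\alpha_s}$ selects $s$ distinct rows, in $(n-m+s)_s$ ways. It replaces their densities by $\tau g_{\alpha_1},\dots,\tau g_{\alpha_s}$. By symmetry of $\psi$,
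$$
T_s=(1-\epsilon)^m\tau^{-s}(n)_{m-s}\sum_{\boldsymbol\alpha}\mathbb E_\xi\,\partial_{\boldsymbol\alpha}f_{\boldsymbol\alpha}(\xi).
$$

Let $\Omega$ be the density of $\xi$, and put $\varphi^\xi=(-1)^s\sum_{\boldsymbol\alpha}(\partial_{\boldsymbol\alpha}\Omega/\Omega)(\xi)\,\varphi_{\boldsymbol\alpha}$. Integration by parts has no boundary terms, because $s\le R$. It gives
$$
T_s=(1-\epsilon)^m\tau^{-s}\,\mathbb E[\psi(\widetilde Y)U],\qquad
U=\sum_{\text{distinct }i_1,\dots,i_{m-s}}\frac{\varphi^\xi(\widetilde Y_{i_1},\dots,\widetilde Y_{i_{m-s}})}{\prod_tp_\xi(\widetilde Y_{i_t})}.
$$
Given $\xi$, each summand is centered in each variable. Summands on different index sets are thus orthogonal, and
$$
\mathbb E[U^2\mid\xi]\le(n)_{m-s}(m-s)!\,(1-\epsilon)^{-m}\|\varphi^\xi\|_2^2 .
$$
Cauchy–Schwarz and (8) give $\mathbb E\|\varphi^\xi\|_2^2\le(64R^4)^s\eta^{2(l-s)}\|\varphi\|_2^2$. Also, since $m\le R\le n/2$,
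$$
(n)_{m-s}(m-s)!\le(2/n)^s\,R^l\,(n)_m\,l!\,(m-l)! .
$$
Combining these bounds,
$$
\sum_s\binom ls|T_s|\le\Big[\sqrt R\Big(\frac{12R^2}{\tau\sqrt n}+\eta\Big)\Big]^l\|\Phi\|_2
\le\Big(\frac{192}{R^{3/2}}+\frac1{2R}\Big)^l\|\Phi\|_2\le R^{-l}\|\Phi\|_2 .\qquad∎
$$

### 8.2 Counting Graphs of Small Cost

Call $G$ *$w$-narrow* if its subdivision has a tree decomposition with at most $w$ $n$-nodes and at most $w^2$ $d$-nodes in each bag.

**Lemma 8.2.** *For each $x\in(0,1)$ there is $C_x$ such that, for all integers $m,w\ge1$,*
$$
\sum_Gx^{|E(G)|}\le e^{C_xwm}.
$$
*The sum is over isomorphism classes of $w$-narrow multigraphs with $m$ vertices.*

*Proof.* If $m\le w$, the sum over all multigraphs is at most $(1-x)^{-m(m+1)/2}$, which suffices. Assume $m>w$.

*Shrinking the decomposition.* By duplicating bags, take a rooted decomposition in which each node has at most two children. The *top* of a vertex of $G$ is the highest bag containing it. Give each bag a weight equal to the number of vertices of which it is the top.

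Working upward, mark a node whenever its subtree has weight greater than $w$, not counting subtrees of nodes already marked. This marks at most $m/w$ nodes. Also mark the root, and close the marked set under lowest common ancestors. There are now $p\le4m/w$ marked nodes.

Each component of unmarked nodes has weight at most $w$, and has at most one marked node directly below it. Merge each component into the marked node above it. The new decomposition has $p$ nodes, each with at most two children and at most $3w$ $n$-nodes. Adjacent bags share at most $w^2$ $d$-nodes, since their intersection lies in an original bag.

*Encoding the graph.* Working downward, color the $n$-nodes with $3w$ colors so that those sharing a bag have different colors. Record the tree and the set of pairs (top, color). There are at most $4^p2^{3wp}$ possibilities. A vertex in a given bag is now identified by its color: its top is the nearest ancestor, possibly the bag itself, at which that color was recorded.

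For each edge of $G$, choose two bags in which its $d$-node meets its two endpoints. Record these bags and the two colors. The *length* of this record is the distance between the bags. The multiset of records determines $G$.

The $d$-node lies in every bag on the path between the two chosen bags, so the lengths sum to at most $pw^2$. There are at most $9w^2p\,3^i$ possible records of length $i$. Weighting such a record by $x6^{-i}$, we bound the sum of $x^{|E(G)|}$ over the multisets by
$$
6^{pw^2}\prod_{i\ge0}(1-x6^{-i})^{-9w^2p3^i}\le6^{pw^2}\exp\Big(\frac{18w^2p}{1-x}\Big).
$$
Multiply by $4^p2^{3wp}$ and sum over $p\le4m/w$. ∎

### 8.3 Proof of Theorem 2.2

Choose $w=\lfloor c_1\kappa\rfloor$, with $c_1>0$ so small that $e^{C_{\rho^2}w}\le\rho^{L/2}$. We first show that, for small $c$, both cases reduce to counts of $w$-narrow graphs with at most $R$ vertices.

In case 1, use $d^\kappa\le n$. A bag of size at most $d^{c\kappa^2}$ has at most $c\kappa\le w$ $n$-nodes and at most $c\kappa^2\le w^2$ $d$-nodes. Also $d^{c\kappa}\le R$.

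In case 2, average $f$ over row permutations and rotations of $X$. This preserves both means and does not increase the null variance. By the first fundamental theorem for the orthogonal group [Wey39], rotation-invariant polynomials are polynomials in the inner products of the rows. Wick ordering is a degree-preserving bijection that commutes with both group actions. So the averaged $\Phi_a$ lie in the span of the constants and the counts with at most $c\kappa^2/2$ edges. These graphs have at most $R$ vertices. They are $w$-narrow, using bags that contain all $d$-nodes and one $n$-node.

Counts with different degree sequences are orthogonal. Orthonormalize within each degree sequence, and rewrite
$$
f=\psi_0(\widetilde Y)+\sum_{a\ge1}\Phi_a(X)\psi_a(\widetilde Y)
$$
with centered orthonormal $\Phi_a$. Then $\operatorname{Var}_0f\ge\sum_{a\ge1}\|\psi_a\|_2^2$. The law of $\widetilde Y$ is the same under both hypotheses, so Cauchy–Schwarz gives
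$$
(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0(f)\sum_{a\ge1}\big\|\mathbb E_1[\Phi_a(X)\mid\widetilde Y]\big\|_2^2 . \tag{9}
$$

Suppose the degree sequence of $\Phi_a$ has $m$ entries, $l$ of which are at most $L$, and has sum $2E$. Since $\Phi_a$ is invariant and has pure Hermite degree $2E$,
$$
\mathbb E_1[\Phi_a(X)\mid Y,\widetilde Y]=\rho^{2E}\Phi_a(Y).
$$
By Lemma 8.1, its term in (9) is at most $\rho^{4E}R^{-2l}$. This is at most $\rho^{2E}\rho^{Lm}$, because $2E\ge L(m-l)$ and $R^{-2}\le\rho^L$.

There are no more basis elements with a given degree sequence than there are graphs. Lemma 8.2 with $x=\rho^2$ therefore bounds the sum in (9) by
$$
\sum_{m\ge1}\big(e^{C_{\rho^2}w}\rho^L\big)^m\le\sum_{m\ge1}\rho^{Lm/2}\le e^{-2c\kappa}
$$
for sufficiently small $c>0$. ∎
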